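\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proofsketch}{\begin{proof}[Proof sketch]}{\end{proof}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}

\title{Does a Neutral Jury Give a Neutral Verdict?\\
Sharp Limits of Mean Anchoring in Biased Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Community Notes ranks fact-checks by Biased Matrix Factorization (BMF). Gamba, Ha, Romero and Schoenebeck proved that BMF judges notes from an ideological anchor lying between neutrality and the mean reviewer, so that a neutral pool recovers quality. Their hypotheses force the mean rating $M$ to be zero. We determine how far this can be relaxed. We keep their other hypotheses (complete noiseless ratings, vanishing regularization, balanced notes, intercepts uncorrelated with ideology) and penalize all intercepts $\kappa$ times as heavily as the factors. Let $S$ be the size of the ideological term. Their description of the anchor then holds for every pool if and only if $|M|\le(3/\kappa)\sqrt{1+\kappa S}$. Beyond this value, a slight majority sends the anchor to the \emph{minority's} side. A neutral pool has a neutral anchor if and only if $|M|\le 3/\kappa+3S$. Beyond this value, every solution takes a side. On the scale $[0,1]$, both guarantees hold for all such instances exactly when $\kappa\le3$, and Community Notes uses $\kappa=5$. Every norm-like regularizer fails as well, with an anchor of order $\sqrt{|M|}$ as $|M|\to\infty$. Finally, we give an example at the deployed weights, with binary ratings observed sparsely at random. With high probability, and apart from a vanishing fraction of notes, every global minimizer ranks the minority's bad notes above the majority's good notes, although both camps prefer the good ones.
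\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose a fact-checking platform has recruited an ideal crowd. Half of its reviewers lean left and half lean right. Everyone rates honestly, the two sides write equally many notes of equal merit, and every reviewer prefers every good note to every bad one. The platform aggregates the ratings as Community Notes does, by Biased Matrix Factorization (BMF) \citep{wojcik}, and the ratings follow exactly the model that BMF fits:
\begin{equation}
r_{ij}=c+b_i+q_j+u_iv_j .
\label{eq:model}
\end{equation}
Here $c$ is a constant, $b_i$ and $u_i$ are the leniency and ideology of reviewer $i$, and $q_j$ and $v_j$ are the quality and leaning of note $j$.

\citet{gambaA} showed that BMF ranks notes by $q_j+\gamma v_j$, where the \emph{anchor} $\gamma$ is left open by the ratings and settled by the regularizer. Under moment conditions, they proved that $L_2$ regularization selects $\gamma^*=s\mu_u$, with $s\in(0,1)$ and $\mu_u$ the mean ideology. They compare the consequence to Condorcet's jury theorem: a pool with $\mu_u=0$ produces the true ranking. Their conditions imply that the ratings average to zero. This looks like a normalization, but ratings on the platform lie in $[0,1]$, and its objective penalizes the constant that would absorb their average. \textbf{We ask how far the anchor theorem and the jury theorem extend when the mean rating is not zero.}

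\begin{table}[t]
\centering
\begin{tabular}{lccccc}
\toprule
& & & \multicolumn{2}{c}{Approval probability} & \\
Note type & $q$ & $v$ & Left ($u=-1$) & Right ($u=1$) & BMF rank\\
\midrule
Good, left-leaning  & $0.925$ & $-0.075$ & $1.00$ & $0.85$ & 1\\
Good, right-leaning & $0.925$ & $+0.075$ & $0.85$ & $1.00$ & \textbf{3}\\
Bad, left-leaning   & $0.765$ & $-0.075$ & $0.84$ & $0.69$ & \textbf{2}\\
Bad, right-leaning  & $0.765$ & $+0.075$ & $0.69$ & $0.84$ & 4\\
\bottomrule
\end{tabular}
\caption{Running example, with $c=b_i=0$ and equally many notes of each type. The last column is the large-sample ranking at the deployed weights when the \emph{right} has a slight majority (Theorem~\ref{thm:deployed}). With equal camps, BMF returns this ranking or its mirror image.}
\label{tab:example}
\end{table}

Both theorems stop at explicit thresholds, and the ideal crowd can lie beyond them (Table~\ref{tab:example}). The cause is a comparison of costs. Storing a mean rating $M$ in the intercepts incurs a penalty of order $M^2$. Storing it in the product $\hat u_i\hat v_j$ incurs a penalty of order $|M|$, but requires shifting all reviewers and all notes away from the ideological origin. When $|M|$ is large enough, the regularizer makes that shift. Write $\kappa$ for the ratio of the intercept weight to the factor weight, and $S$ for the product of the standard deviations of $u$ and $v$.

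\begin{enumerate}
\item \textbf{Two sharp thresholds.} Under the other hypotheses of \citet{gambaA}, the conclusion $s\in(0,1)$ holds for all pools exactly when $|M|\le M_1=(3/\kappa)\sqrt{1+\kappa S}$. A neutral pool has anchor zero exactly when $|M|\le M_2=3/\kappa+3S$. Above $M_2$ it has two opposite anchors, and an arbitrarily small majority selects the minority's side (Theorem~\ref{thm:main}). On $[0,1]$ the critical ratio is $\kappa=3$ (Corollary~\ref{cor:three}). For every $M\ne0$, an unbalanced supply of notes also displaces the anchor of a neutral pool (Proposition~\ref{prop:supply}).
\item \textbf{No norm-like regularizer avoids the failure.} Among exact fits, every such regularizer selects $|\gamma^*|=\Theta(\sqrt{|M|})$ as $|M|\to\infty$, so notes are eventually sorted by leaning (Theorem~\ref{thm:any}). This covers $L_p$ and elastic-net penalties with any positive weights. Exempting the global intercept from the $L_2$ penalty restores the anchor theorem for every $M$ (Proposition~\ref{prop:repair}).
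\item \textbf{The deployed objective can overrule a unanimous crowd.} In the running example, with the published weights and sparse binary ratings, the global minimizers place the anchor outside the range of all reviewers (Theorem~\ref{thm:deployed}). This is a large-sample statement, so collecting more ratings does not remove it.
\end{enumerate}

\paragraph{Related work.}
The closest work is \citet{gambaA}, from which we take the model, the gauge description of exact fits and the min-min solution. Their sequel \citep{gambaB} studies the incentives created by mean and median anchors and shows how to re-anchor a fitted model. For BMF itself it relies on $s\in(0,1)$. \citet{selvam} hold the reviewer parameters fixed and show that a ``not helpful'' rating can raise the score of a note whose raters cluster on one side. In our example, the jointly optimal fit gives a whole camp negative weight even when both camps rate all notes equally often. \citet{truong} simulate biased and adversarial raters, \citet{alimohammadi} model conformity, and \citet{goyal} learn a quality sensitivity for each rater. Our reviewers are honest and follow the fitted model. We are not aware of earlier thresholds of the kind proved here.

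Several ingredients are standard. A penalized intercept makes ridge regression depend on the origin of the response \citep[Section~3.4.1]{hastie}, and \citet{koren} leave the global mean unpenalized. Eliminating the scale of the factors is the rank-one case of the trace-norm identity used by \citet{srebro}. Weight decay is known to cause phase transitions in linear networks \citep{ziyin}. Our sampling argument uses the cut-norm union bound, as in \citet{guedon}.

\section{Biased Matrix Factorization with an Arbitrary Mean Rating}
\label{sec:setup}

\subsection{The Mechanism and the Ground Truth}

There are $n$ reviewers and $m$ notes. Inner products $\langle\cdot,\cdot\rangle$ and squared norms $\|\cdot\|^2$ are \emph{averages} over coordinates. A vector $w$ has mean $\mu_w$, centered version $w^\circ=w-\mu_w$ and standard deviation $\sigma_w=\|w^\circ\|$.

\begin{definition}[Instance]
An \emph{instance} is a tuple $(c,b,q,u,v)$ with $\sigma_u,\sigma_v>0$ and ratings \eqref{eq:model}. Its \emph{mean rating} and \emph{polarization} are
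\[
M=c+\mu_b+\mu_q+\mu_u\mu_v,\qquad S=\sigma_u\sigma_v .
\]
It is \emph{uncorrelated} if $\Cov(q,v)=\Cov(b,u)=0$.
\end{definition}

\begin{definition}[BMF]
Parameters $\theta=(\hat c,\hat b,\hat q,\hat u,\hat v)$ predict $\hat r_{ij}=\hat c+\hat b_i+\hat q_j+\hat u_i\hat v_j$. BMF minimizes the mean squared error on the observed ratings plus
\begin{equation}
\Lambda(\theta)=\lambda_I\bigl(\hat c^2+\|\hat b\|^2+\|\hat q\|^2\bigr)+\lambda_F\bigl(\|\hat u\|^2+\|\hat v\|^2\bigr),
\label{eq:penalty}
\end{equation}
where $\lambda_I,\lambda_F>0$, and ranks the notes by $\hat q$. We put $\kappa=\lambda_I/\lambda_F$.
\end{definition}

The core Community Notes objective has this form, including the penalty on $\hat c$ \citep{wojcik,selvam}. Its weights are $\lambda_I=0.15$ and $\lambda_F=0.03$ \citep{wojcik,laprevotte}. The simulations of \citet{gambaA} also use \eqref{eq:penalty}.

\subsection{Exact Fits and Their Anchors}

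Until Section~\ref{sec:deployed}, all ratings are observed without noise. Any matrix is the orthogonal sum of four parts: its mean, its centered row means, its centered column means, and a remainder. For the matrix \eqref{eq:model} these are
\begin{equation}
M,\qquad b^\circ+\mu_vu^\circ,\qquad q^\circ+\mu_uv^\circ,\qquad u^\circ\otimes v^\circ .
\label{eq:parts}
\end{equation}
The same formulas with hats describe $\hat r$. They give the gauge family of \citet{gambaA} in the form we need.

\begin{lemma}[Exact fits]
\label{lem:fits}
We have $\hat r=r$ if and only if, for some $\gamma,\eta\in\R$ and $\tau\neq0$,
\begin{gather}
\hat u=\tau(u-\gamma),\quad \hat v=(v-\eta)/\tau,\quad
\hat q^\circ=q^\circ+\gamma v^\circ,\quad \hat b^\circ=b^\circ+\eta u^\circ,
\label{eq:fit1}\\
\hat c+\mu_{\hat b}+\mu_{\hat q}=M-(\mu_u-\gamma)(\mu_v-\eta).
\label{eq:fit2}
\end{gather}
\end{lemma}

\begin{proof}
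Since $u^\circ\otimes v^\circ\ne0$, the remainders agree exactly when $\hat u^\circ=\tau u^\circ$ and $\hat v^\circ=v^\circ/\tau$ for some $\tau\ne0$. Define $\gamma$ and $\eta$ by $\mu_{\hat u}=\tau(\mu_u-\gamma)$ and $\mu_{\hat v}=(\mu_v-\eta)/\tau$. Equating the other three parts of \eqref{eq:parts} gives the remaining equations.
\end{proof}

\begin{definition}[Min-min solution]
A \emph{min-min solution} is an exact fit with the smallest penalty. An \emph{anchor} $\gamma^*$ of an instance is the value of $\gamma$ at some min-min solution.
\end{definition}

When the weights tend to zero at a fixed ratio, every limit point of BMF minimizers is a min-min solution. Indeed, comparison with a min-min solution shows that their error tends to zero and that their penalty is no larger than its penalty. The anchor theorem of \citet{gambaA}, in its most general stated form, gives $\gamma^*=s\mu_u$ with $s\in(0,1)$ for uncorrelated instances with $\mu_v=\mu_q=c+\mu_b=0$. All of these instances have $M=0$.

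\section{How the Mean Rating Moves the Anchor}
\label{sec:thresholds}

\subsection{The Reduced Objective and Its Balance Equations}

Equation \eqref{eq:fit2} lets a joint shift of $\gamma$ and $\eta$ take over part of $M$ from the intercepts. We therefore keep both shifts as unknowns, in the standardized form
\[
x=\frac{\mu_u-\gamma}{\sigma_u},\quad y=\frac{\mu_v-\eta}{\sigma_v},\qquad
x_0=\frac{\mu_u}{\sigma_u},\quad y_0=\frac{\mu_v}{\sigma_v},\qquad
h=\frac MS,\quad \ell=\frac{3}{\kappa S}.
\]

\begin{lemma}[Reduced objective]
\label{lem:reduced}
The anchors of an uncorrelated instance are the numbers $\sigma_u(x_0-x)$, where $(x,y)$ ranges over the global minimizers of
\begin{equation}
\Phi(x,y)=(h-xy)^2+3(x-x_0)^2+3(y-y_0)^2+2\ell\sqrt{(1+x^2)(1+y^2)} .
\label{eq:Phi}
\end{equation}
With $\rho=\sqrt{(1+x^2)/(1+y^2)}$, every minimizer satisfies
\begin{equation}
3(x_0-x)=\ell x/\rho-(h-xy)y,\qquad 3(y_0-y)=\ell\rho y-(h-xy)x .
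\label{eq:balance}
\end{equation}
\end{lemma}

\begin{proof}
Fix $\gamma$ and $\eta$. By \eqref{eq:fit2}, the numbers $\hat c,\mu_{\hat b},\mu_{\hat q}$ sum to $M-Sxy$. The least value of their sum of squares is $(M-Sxy)^2/3$. Since the covariances vanish,
\[
\|\hat q^\circ\|^2+\|\hat b^\circ\|^2=\sigma_q^2+\sigma_b^2+S^2(x-x_0)^2+S^2(y-y_0)^2 .
\]
The minimum of $\|\hat u\|^2+\|\hat v\|^2$ over $\tau$ is $2\|u-\gamma\|\,\|v-\eta\|=2S\sqrt{(1+x^2)(1+y^2)}$. The least penalty at $(\gamma,\eta)$ is thus $\lambda_IS^2\Phi/3$ plus a constant. The function $\Phi$ is smooth and coercive, and $\nabla\Phi=0$ is \eqref{eq:balance}.
\end{proof}

\subsection{Main Result: Two Sharp Thresholds}

Define
\begin{equation}
M_1=S\sqrt{\ell(\ell+3)}=\frac3\kappa\sqrt{1+\kappa S},\qquad
M_2=S(\ell+3)=\frac3\kappa+3S .
\label{eq:thresholds}
\end{equation}
Thus $3/\kappa<M_1<M_2$. When $\mu_v=0$, translating all the $u_i$ changes $\mu_u$ but leaves $M$ and $S$ fixed.

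\begin{theorem}[Range of the anchor and jury theorems]
\label{thm:main}
Consider an uncorrelated instance with $\mu_v=0$, under the penalty \eqref{eq:penalty}.
\begin{enumerate}
\item[(a)] If $|M|\le M_1$, every anchor has the form $\gamma^*=s\mu_u$ with $s\in(0,1)$.
\item[(b)] Let $M_1<|M|\le M_2$. If $\mu_u=0$, the only anchor is $0$. If $\mu_u/\sigma_u$ is nonzero and sufficiently small in terms of $(\kappa,S,M)$, every anchor has the sign opposite to $\mu_u$.
\item[(c)] Let $|M|>M_2$ and put $g=\sqrt{(|M|-M_2)/S}$. If $\mu_u=0$, the anchors are exactly $g\sigma_u$ and $-g\sigma_u$. Every anchor satisfies $\gamma^*\le\mu_u-g\sigma_u$ if $\mu_u>0$, and $\gamma^*\ge\mu_u+g\sigma_u$ if $\mu_u<0$.
\end{enumerate}
\end{theorem}

\begin{proofsketch}
For a neutral pool, $\Phi$ is bounded below by a quadratic in $|xy|$, and the bound is attained. The quadratic has its minimum at $|xy|=0$ exactly when $|M|\le M_2$. A nonzero $\mu_u$ adds a linear term that pulls $x$ toward the majority, and the anchor is $\sigma_u(x_0-x)$. For (a) and (b), we eliminate $y$ from \eqref{eq:balance} and decide whether $x$ overshoots $x_0$. The full proof is in Appendix~\ref{app:thresholds}.
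\end{proofsketch}

In case (c), the anchor stays on the minority's side throughout $0<|\mu_u|<g\sigma_u$. It jumps by at least $2g\sigma_u$ as $\mu_u$ crosses zero. Hence, in a neutral pool of any size, an arbitrarily small change in one reviewer's ideology decides which side is favored.

Bounded ratings do not exclude these regimes.

\begin{corollary}[The critical ratio is three]
\label{cor:three}
Consider uncorrelated instances with $\mu_v=0$ and all ratings in $[0,1]$. If $\kappa\le3$, every anchor is $s\mu_u$ with $s\in(0,1)$. If $\kappa>3$, there are such instances with $u=(-1,1)$ whose anchors are arbitrarily large in absolute value, and in which every min-min solution ranks some note above another that both reviewers strictly prefer.
\end{corollary}

\begin{proof}
If $\kappa\le3$, then $|M|\le1<M_1$. Otherwise fix $M\in(3/\kappa,1)$. Take $c=b_i=0$ and four notes $(q,v)\in\{M-2S,M+2S\}\times\{-S,S\}$. For small $S$ the ratings lie in $[0,1]$, and $g^2=(M-3/\kappa)/S-3\to\infty$ as $S\to0$. Once $g>2$, either anchor ranks a low-quality note above the high-quality note of the opposite leaning. The first has ratings at most $M-S$ and the second has ratings at least $M+S$.
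\end{proof}

\begin{remark}[Heavy intercept penalties]
At $M=0$, \citet{gambaA} show that $\gamma^*\to0$ as $\kappa\to\infty$. If $|M|>3S$, the same limit in \eqref{eq:penalty} takes the anchors of a neutral pool to $\pm\sigma_u\sqrt{|M|/S-3}$.
\end{remark}

The hypothesis $\mu_v=0$ also becomes necessary. In their item-ideology sweep, \citet{gambaA} find that $\mu_v$ does not affect the anchor of a neutral pool. That sweep has $M=0$, and this is the only value at which the conclusion holds.

\begin{proposition}[The supply of notes moves the anchor]
\label{prop:supply}
Consider an uncorrelated instance and any $\kappa>0$. If $\mu_u=0$ and $M\mu_v\ne0$, every anchor has the sign opposite to $M\mu_v$. Moreover, for fixed $(\kappa,S,M)$ with $|M|<M_2$, the anchor is unique for small $(x_0,y_0)$, and
\begin{equation}
\frac{\gamma^*}{\sigma_u}=\frac{(M_1^2-M^2)\,x_0-3SM\,y_0}{M_2^2-M^2}+O\bigl(|x_0|^3+|y_0|^3\bigr).
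\label{eq:response}
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:thresholds}. With a neutral pool and $M>0$, a surplus of left-leaning notes therefore makes BMF judge all notes from the right.

\section{No Norm-Like Regularizer Keeps the Anchor Neutral}
\label{sec:any}

The values $M_1$ and $M_2$ are particular to \eqref{eq:penalty}. The failure at large $|M|$ is much more general, because a product can represent $M$ using parameters of size only $\sqrt{|M|}$. Write $|\theta|_\infty$ for the largest absolute coordinate of $\theta$.

\begin{definition}[Norm-like regularizer]
A continuous function $\Lambda$ is \emph{norm-like} if there is a constant $C$ such that $\Lambda(\theta)\le\Lambda(\theta')$ implies $|\theta|_\infty\le C(1+|\theta'|_\infty)$.
\end{definition}

Every norm qualifies. So does $\sum_kw_kf(\theta_k)$, for any weights $w_k>0$ and any even convex $f\ge0$ that vanishes only at $0$. To see this, let $C=\sum_kw_k/\min_kw_k$. Then $\Lambda(\theta)\le\Lambda(\theta')$ gives $f(|\theta|_\infty)\le Cf(|\theta'|_\infty)\le f(C|\theta'|_\infty)$, and $f$ is strictly increasing on $[0,\infty)$. In particular, $L_2$ regularization with five arbitrary positive weights is norm-like.

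\begin{theorem}[Lower bound for norm-like regularizers]
\label{thm:any}
Fix a norm-like regularizer and any $(b,q,u,v)$ with $\sigma_u,\sigma_v>0$, and let $c$ vary. Min-min solutions exist, and all their anchors satisfy $|\gamma^*|=\Theta(\sqrt{|M|})$ as $|M|\to\infty$. For large $|M|$, any two notes with different leanings are therefore ordered by $\sgn(\gamma^*)\,v_j$.
\end{theorem}

\begin{proof}
The exact fits form a closed set and the sublevel sets of $\Lambda$ through them are compact, so a minimizer exists. In Lemma~\ref{lem:fits}, choose $\tau=1$, $\mu_u-\gamma=\sqrt{|M|}$, $\mu_v-\eta=\sgn(M)\sqrt{|M|}$ and $\hat c=\mu_{\hat b}=\mu_{\hat q}=0$. This exact fit has all coordinates $O(\sqrt{|M|})$. Hence so does every min-min solution. For such a solution, the last two equations in \eqref{eq:fit1} give $\gamma^*,\eta^*=O(\sqrt{|M|})$, because $u^\circ,v^\circ\ne0$. Equation \eqref{eq:fit2} gives
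\[
(\mu_u-\gamma^*)(\mu_v-\eta^*)=M+O(\sqrt{|M|}).
\]
The upper bound on $|\eta^*|$ now forces $|\gamma^*|=\Omega(\sqrt{|M|})$. Finally, $\hat q_j-\hat q_k=(q_j-q_k)+\gamma^*(v_j-v_k)$, and the second term eventually dominates when $v_j\ne v_k$.
\end{proof}

A guarantee for all $M$ thus requires a regularizer that is not norm-like. Removing a single term is enough.

\begin{proposition}[A free global intercept]
\label{prop:repair}
Delete the term $\lambda_I\hat c^2$ from \eqref{eq:penalty}. Then every anchor of every uncorrelated instance is $s\mu_u$ with $s\in(0,1)$, for all $M$, $\mu_v$ and $\kappa$.
\end{proposition}

\begin{proof}
Now $\hat c$ satisfies \eqref{eq:fit2} at no cost, so the term $(h-xy)^2$ disappears from \eqref{eq:Phi}. Stationarity in $x$ reads $3(x_0-x)=\ell x/\rho$, which gives $s=\ell/(\ell+3\rho)$.
\end{proof}

\section{Deployed Weights and Sparse Binary Ratings}
\label{sec:deployed}

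So far the ratings have been exact and complete, and the regularization vanishingly weak. For the running example we now remove all three assumptions.

Take $m/4$ notes of each type in Table~\ref{tab:example}. Let $(1+\epsilon)n/2$ reviewers have $u_i=1$ and the rest $u_i=-1$, so that $\mu_u=\epsilon$. Each pair $(i,j)$ enters the observed set $\Omega$ independently with probability $\pi$, which may depend on $n$ and $m$. An observed pair yields an independent rating $Y_{ij}\sim\mathrm{Bernoulli}(r_{ij})$. BMF minimizes
\[
\widehat\cL(\theta)=\frac1{|\Omega|}\sum_{(i,j)\in\Omega}(Y_{ij}-\hat r_{ij})^2+\Lambda(\theta),
\qquad \lambda_I=0.15,\quad\lambda_F=0.03 .
\]

\begin{theorem}[An anchor beyond every reviewer]
\label{thm:deployed}
There is $\epsilon_0>0$ with the following property. Fix a rational $\epsilon\in[-\epsilon_0,\epsilon_0]$ and $\delta>0$, and let $\pi\min(n,m)\to\infty$. With probability tending to one, for every global minimizer of $\widehat\cL$ there are numbers $\alpha>0.54$, $\beta$ and $\gamma$ such that
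\[
1.12<|\gamma|<1.19
\qquad\text{and}\qquad
\bigl|\hat q_j-\beta-\alpha(q_j+\gamma v_j)\bigr|\le\delta
\quad\text{for all but $\delta m$ notes.}
\]
If $\epsilon\ne0$, then $\gamma$ has the sign opposite to $\epsilon$.
\end{theorem}

\begin{proofsketch}
\textbf{Step 1.} With exact and complete ratings, fixing $\hat u$ leaves a ridge regression. Its solution ranks by $q+\gamma v$, and its value depends on three moments of $\hat u$. \textbf{Step 2.} For $\epsilon=0$, a change of variables leaves the sum of two functions of one variable, with nearby minima. This confines every global minimizer to a short interval. A reflection gives the sign of $\gamma$ for $\epsilon\ne0$. \textbf{Step 3.} Truncating large coordinates and applying a cut-norm bound transfers the result to the sample. The full proof is in Appendix~\ref{app:deployed}.
\end{proofsketch}

\begin{corollary}[Unanimity is overruled]
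In Theorem~\ref{thm:deployed}, let $\delta\le0.002$. Apart from the $\delta m$ exceptional notes, every bad note with $\gamma v_j>0$ ranks above every good note with $\gamma v_j<0$. For $\epsilon\ne0$, these bad notes lean toward the minority.
\end{corollary}

\begin{proof}
The scores differ by at least $\alpha(0.15|\gamma|-0.16)-2\delta>0.54\cdot0.008-0.004>0$.
\end{proof}

The score $q_j+\gamma v_j$ weights the approval rates of the right and left camps by $(1+\gamma)/2$ and $(1-\gamma)/2$. For $\epsilon\ne0$ the majority's weight is therefore negative: its approval counts against a note.

\section{Discussion and Conclusion}
\label{sec:discussion}

Under the penalty \eqref{eq:penalty}, the anchor theorem of \citet{gambaA} extends from $M=0$ to $|M|\le M_1$, and their jury theorem extends to $|M|\le M_2$. Neither extends further. The failure is distinct from their non-identifiability result. When $\mu_u=0$, the average rating of each note already ranks by quality, so the error is introduced by the regularizer.

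\emph{Implications for Community Notes.} The rating frequencies reported by \citet{selvam} give $M\approx0.61$. With $\kappa=5$, this is below $M_1$ whenever $S\ge0.01$, and we do not claim that the platform as a whole has crossed a threshold. The thresholds concern collections of notes with high approval and mild polarization. Proposition~\ref{prop:supply}, however, applies below them. The observed mean is close to $3/\kappa=0.6$, and at $M=3/\kappa$ the linear term of \eqref{eq:response} is
\[
\frac{1}{2+\kappa S}\Bigl(\frac{\mu_u}{\sigma_u}-\frac{\mu_v}{\sigma_v}\Bigr).
\]
At that mean rating, in the idealized model, the lean of the submitted notes has the same first-order influence as the lean of the reviewers, with the opposite sign. Freeing the global intercept removes this first-order influence along with both thresholds. It also changes the level of $\hat q$, so a display cutoff would need recalibration.

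\emph{Limitations and future work.} All results concern one latent dimension and global minimizers, and we do not analyze the path of an optimizer. The exact thresholds assume vanishing regularization and a common weight on the three intercepts. Theorem~\ref{thm:deployed} treats one example with uniformly random observations, and its $\epsilon_0$ is not explicit. It concerns the ranking by the core factorization, and makes no claim about display cutoffs or the platform's later filters. Finding the thresholds when reviewers choose which notes to rate remains open.

\appendix

\section{Additional Proofs}

\subsection{The Thresholds (Section~\ref{sec:thresholds})}
\label{app:thresholds}

Let $\Phi_0$ be \eqref{eq:Phi} with $x_0=y_0=0$. It is invariant under $(x,y)\mapsto(-x,-y)$, and
\begin{equation}
\Phi(x,y)=\Phi_0(x,y)-6(x_0x+y_0y)+3(x_0^2+y_0^2).
\label{eq:tilt}
\end{equation}
By \eqref{eq:thresholds}, $|M|\le M_1$ means $h^2\le\ell(\ell+3)$, and $|M|\le M_2$ means $|h|\le\ell+3$.

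\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1: The neutral pool.} Put $p=|xy|$. We have $(h-xy)^2\ge(|h|-p)^2$, $x^2+y^2\ge2p$ and $\sqrt{(1+x^2)(1+y^2)}\ge1+p$. Therefore
\[
\Phi_0(x,y)\ge(|h|-p)^2+2(\ell+3)p+2\ell ,
\]
with equality exactly when $|x|=|y|$ and $hxy\ge0$. On $p\ge0$, the right side has the unique minimizer $p=(|h|-\ell-3)_+$. If $|M|\le M_2$, the origin is thus the only minimizer of $\Phi_0$. If $|M|>M_2$, the minimizers are exactly $\pm(g,g\sgn h)$. This proves every assertion about $\mu_u=0$.

We also record a consequence. Since $\Phi_0\ge3(x^2+y^2)$, the minimizers of \eqref{eq:tilt} stay bounded as $(x_0,y_0)\to0$, and their limit points minimize $\Phi_0$. For $|M|\le M_2$ they therefore converge to the origin.

\textbf{Step 2: Part (c).} Let $x_0>0=y_0$, and compare a minimizer $(x,y)$ with $(g,g\sgn h)$. By \eqref{eq:tilt},
\[
6x_0(x-g)\ge\Phi_0(x,y)-\min\Phi_0\ge0 .
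\]
So $x\ge g$ and $\gamma^*=\sigma_u(x_0-x)\le\mu_u-g\sigma_u$. The case $x_0<0$ is symmetric.

\textbf{Step 3: Eliminating $y$.} Let $x_0\ne0=y_0$, and put $D=3+\ell\rho$. The second equation of \eqref{eq:balance} gives $y=hx/(D+x^2)$, and hence $h-xy=hD/(D+x^2)$. The first equation becomes
\begin{equation}
3(x_0-x)=Kx,\qquad K=\frac{\ell}{\rho}-\frac{h^2D}{(D+x^2)^2}.
\label{eq:K}
\end{equation}
In particular $x\ne0$. Comparing with $(-x,-y)$ in \eqref{eq:tilt} gives $x_0x\ge0$, so $x_0x>0$.

\textbf{Step 4: Part (a).} We have $x^2\ge\rho^2-1$ and $x^2>0$, so $x^2>\frac34(\rho^2-1)$. It follows that $D+x^2>\ell\rho+\frac34(3+\rho^2)$. Expanding gives
\[
\Bigl(\ell\rho+\tfrac34(3+\rho^2)\Bigr)^2-\rho D(\ell+3)
=\tfrac32\ell\rho(\rho-1)^2+9\Bigl[\Bigl(\frac{3+\rho^2}{4}\Bigr)^2-\rho\Bigr].
\]
The bracket is nonnegative by the AM--GM inequality for $1,1,1,\rho^2$. Thus $(D+x^2)^2>\rho D(\ell+3)$. If $h^2\le\ell(\ell+3)$, this gives $K>0$. By \eqref{eq:K},
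\[
\frac{\gamma^*}{\mu_u}=\frac{x_0-x}{x_0}=\frac{K}{3+K}\in(0,1).
\]

\textbf{Step 5: Part (b).} As $x_0\to0$, all minimizers tend to the origin by Step~1. Hence $K\to\ell-h^2/(\ell+3)$, which is negative because $|M|>M_1$. For small $x_0\ne0$, the anchor $\gamma^*=\sigma_uKx/3$ therefore has the sign opposite to $x$, and so to $\mu_u$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:supply}]
Let $x_0=0$ and $hy_0\ne0$, and take a minimizer $(x,y)$. If $y=0$, the first equation of \eqref{eq:balance} gives $x=0$, and the second then gives $y_0=0$. So $y\ne0$. If $x=0$, the first equation gives $hy=0$. So $x\ne0$. Comparison with $(-x,-y)$ now yields $y_0y>0$, and comparison with $(-x,y)$ yields $hxy>0$. Hence $\gamma^*=-\sigma_ux$ has the sign opposite to $hy_0$.

Now let $|h|<\ell+3$. By \eqref{eq:tilt}, a minimizer solves $\frac12\nabla\Phi_0(x,y)=3(x_0,y_0)$. By Step~1 above, it is near the origin when $(x_0,y_0)$ is small. The map $\frac12\nabla\Phi_0$ is smooth and odd, and its derivative at the origin is the invertible matrix
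\[
\begin{pmatrix}\ell+3&-h\\-h&\ell+3\end{pmatrix}.
\]
It has a smooth odd local inverse. The minimizer is therefore unique, and
\[
x=\frac{3\bigl((\ell+3)x_0+hy_0\bigr)}{(\ell+3)^2-h^2}+O\bigl(|x_0|^3+|y_0|^3\bigr).
\]
Subtracting from $x_0$ and multiplying numerator and denominator by $S^2$ gives \eqref{eq:response}.
\end{proof}

\subsection{The Deployed Objective (Section~\ref{sec:deployed})}
\label{app:deployed}

The example has $M=0.845$, $\sigma_q=0.08$, $\sigma_v=0.075$, $\sigma_u^2=1-\epsilon^2$ and $\mu_v=\Cov(q,v)=0$. Put
\[
\lambda=\lambda_F=0.03,\qquad
\omega=\frac{\lambda_I}{1+\lambda_I}=\frac3{23},\qquad
\omega_0=\frac{\lambda_I}{3+\lambda_I}=\frac1{21},\qquad N=\omega_0M .
\]
Let $\cL(\theta)=\|r-\hat r\|^2+\Lambda(\theta)$ be the objective for exact and complete ratings. To a vector $\hat u$ we attach the moments
\[
a=\mu_{\hat u},\qquad z=\Cov(\hat u,u),\qquad X=\sigma_{\hat u}^2 .
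\]
They lie in the closed set $\mathcal D_\epsilon=\{(a,z,X):z^2\le(1-\epsilon^2)X\}$. On this set define $A=a^2$, $t=\lambda+\omega A+X$, and
\begin{gather}
\alpha=\frac{\lambda+X}{(1+\lambda_I)t},\qquad \gamma=\epsilon-\frac{az}{\lambda+X},
\label{eq:alphagamma}\\
G_\epsilon=\lambda(A+X)-\frac{N^2A}{\lambda+\omega_0A+\omega X}
-\frac{\omega^2\sigma_q^2A+\sigma_v^2(z+\omega\epsilon a)^2}{t}.
\label{eq:G}
\end{gather}
None of these functions depends on $n$ or $m$.

\begin{lemma}[Reduction to three moments]
\label{lem:profile}
For fixed $\hat u$, the minimum of $\cL$ over the other parameters is $C_\epsilon+G_\epsilon(a,z,X)$, for a constant $C_\epsilon\le1$. It is attained with $\hat q=q^\dagger$, where $q^\dagger=\beta+\alpha(q+\gamma v)$ for some $\beta\in\R$. Every $\theta$ with this $\hat u$ satisfies
\begin{equation}
\cL(\theta)\ge C_\epsilon+G_\epsilon(a,z,X)+\lambda_I\|\hat q-q^\dagger\|^2 .
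\label{eq:growth}
\end{equation}
Moreover, $G_\epsilon\ge\lambda(A+X)-1$ on $\mathcal D_\epsilon$.
\end{lemma}

\begin{proof}
Write $e=\mu_{\hat v}$, $\psi=\hat v^\circ$ and $\chi=q^\circ+\epsilon v$. By \eqref{eq:parts},
\[
\|r-\hat r\|^2=(M-ae-\hat c-\mu_{\hat b}-\mu_{\hat q})^2+\|e\hat u^\circ+\hat b^\circ\|^2
+\|\chi-a\psi-\hat q^\circ\|^2+\|u^\circ\otimes v-\hat u^\circ\otimes\psi\|^2 .
\]
Minimizing $\cL$ over the intercepts gives $\hat q^\circ=(\chi-a\psi)/(1+\lambda_I)$ and leaves
\[
\omega_0(M-ae)^2+\omega e^2X+\omega\|\chi-a\psi\|^2
+\sigma_u^2\sigma_v^2-2z\langle v,\psi\rangle+X\|\psi\|^2
+\lambda\bigl(A+X+e^2+\|\psi\|^2\bigr).
\]
This is minimized at
\[
e=\frac{Na}{\lambda+\omega_0A+\omega X},\qquad \psi=\frac{\omega a\chi+zv}{t},
\]
and this $\psi$ is centered. Since $q^\circ\perp v$, the value is $C_\epsilon+G_\epsilon$ with $C_\epsilon=\omega_0M^2+\omega\|\chi\|^2+\sigma_u^2\sigma_v^2\le1$. Also $\chi-a\psi=((\lambda+X)\chi-azv)/t$, which gives the stated $q^\dagger$.

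For fixed $\hat u$, the function $\cL$ is a quadratic in the other parameters, and its quadratic part is at least $\lambda_I\|\hat q\|^2$. This gives \eqref{eq:growth}. Finally, $(z+\omega\epsilon a)^2\le2X+2\omega^2A\le2t$ on $\mathcal D_\epsilon$. So the two fractions in \eqref{eq:G} sum to at most $\omega_0M^2+\omega\sigma_q^2+2\sigma_v^2\le1$.
\end{proof}

\begin{lemma}[Location of the minimizers]
\label{lem:locate}
There is $\epsilon_0\in(0,1)$ such that, for $|\epsilon|\le\epsilon_0$, every minimizer of $G_\epsilon$ on $\mathcal D_\epsilon$ has $z^2=(1-\epsilon^2)X$ and satisfies
\begin{equation}
\alpha>0.54,\qquad 1.12<|\gamma|<1.19,\qquad \epsilon\gamma<0\ \text{ if }\epsilon\ne0 .
\label{eq:good}
\end{equation}
\end{lemma}

\begin{proof}
For fixed $a$ and $X$, the function $G_\epsilon$ is strictly concave in $z$. A minimizer therefore has $z$ at an endpoint, so $z^2=(1-\epsilon^2)X$.

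\textbf{Step 1: One variable.} Let $\epsilon=0$, so that $z^2=X$. Put
\[
k(t)=\lambda(1-\omega)+\omega t,\qquad \omega_1=\omega_0-\omega^2>0,\qquad T=\sqrt{\sigma_v^2-\omega\sigma_q^2}\in(0,\sigma_v).
\]
Substituting $X=t-\lambda-\omega A$ in \eqref{eq:G} gives
\begin{equation}
G_0+\lambda^2+\sigma_v^2=\lambda\Bigl(t+\frac{\sigma_v^2}{t}\Bigr)+k(T^2/t)\,A-\frac{N^2A}{k(t)+\omega_1A}.
\label{eq:relaxed}
\end{equation}
We minimize over all $t>0$ and $A\ge0$, dropping the constraint $X\ge0$ for now. Let $P(t)=\sqrt{k(t)\,k(T^2/t)}$. For fixed $t$, the right side of \eqref{eq:relaxed} is strictly convex in $A$. Its minimizer and minimum are
\[
A(t)=\frac{k(t)}{\omega_1}\Bigl(\frac N{P(t)}-1\Bigr)_+,\qquad
H(t)=\lambda\Bigl(t+\frac{\sigma_v^2}{t}\Bigr)-\frac{(N-P(t))_+^2}{\omega_1}.
\]
Now $P(t)^2$ is a constant plus a positive multiple of $t+T^2/t$. So $P$ decreases on $(0,T]$ and increases on $[T,\infty)$. The term $t+\sigma_v^2/t$ decreases strictly up to $\sigma_v$ and increases strictly afterwards. Hence $H$ decreases strictly on $(0,T]$ and increases strictly on $[\sigma_v,\infty)$. Its minimum is attained, and every minimizer lies in $[T,\sigma_v]$.

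\textbf{Step 2: Bounds on the interval.} Both $k$ and $P$ increase on $[T,\sigma_v]$. Their endpoint values, listed in Appendix~\ref{app:example}, show that throughout this interval
\[
0.0692\le t\le0.075,\qquad 1.147\le k(t)/\omega_1\le1.172,\qquad 0.145\le N/P(t)-1\le0.146 .
\]
Consequently
\[
0.166\le A(t)\le0.172,\qquad 0.0167\le X=t-\lambda-\omega A(t)\le0.0234 .
\]
Every minimizer of the relaxed problem thus has $X>0$. The relaxed and original problems therefore have the same minimizers. Since $X/(\lambda+X)^2$ increases for $X<\lambda$,
\[
1.27<0.166\cdot\frac{0.0167}{0.0467^2}\le\gamma^2=\frac{AX}{(\lambda+X)^2}\le0.172\cdot\frac{0.0234}{0.0534^2}<1.412 .
\]
This gives $1.12<|\gamma|<1.19$. Also $\alpha\ge0.0467/(1.15\cdot0.075)>0.54$.

\textbf{Step 3: Unequal camps.} Write $z=\zeta\sqrt{1-\epsilon^2}$ and $X=\zeta^2$. Then $G_\epsilon$, $\alpha$ and $\gamma$ are jointly continuous in $(\epsilon,a,\zeta)$. By Lemma~\ref{lem:profile}, $G_\epsilon$ is coercive in $(a,\zeta)$, uniformly in $\epsilon$. As $\epsilon\to0$, its minimizers stay bounded and accumulate only at minimizers of $G_0$. The strict bounds on $\alpha$ and $|\gamma|$ therefore persist for small $|\epsilon|$.

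Replacing $a$ by $-a$ in \eqref{eq:G} shows that a minimizer has $\epsilon az\ge0$. If $\epsilon>0$, then \eqref{eq:alphagamma} gives $\gamma\le\epsilon<1$, and so $\gamma<-1.12$. The case $\epsilon<0$ is symmetric.
\end{proof}

\begin{lemma}[Uniform concentration]
\label{lem:cut}
Fix $B$, and let $\pi\min(n,m)\to\infty$. Then
\[
\sup\;\Bigl|\frac1{|\Omega|}\sum_{\Omega\cap(I\times J)}(Y_{ij}-\hat r_{ij})^2
-\frac1{nm}\sum_{I\times J}\bigl[(r_{ij}-\hat r_{ij})^2+r_{ij}(1-r_{ij})\bigr]\Bigr|\longrightarrow0
\]
in probability. The supremum is over $|\theta|_\infty\le B$, $I\subseteq[n]$ and $J\subseteq[m]$.
\end{lemma}

\begin{proof}
Let $O_{ij}$ indicate that $(i,j)\in\Omega$, and let $Z_{ij}$ be either $O_{ij}$ or $O_{ij}Y_{ij}$. In both cases the entries are independent Bernoulli variables with means at most $\pi$. For sign vectors $s,s'$ and $0<\xi\le1$, Bernstein's inequality gives
\[
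\Pr\Bigl[\Bigl|\sum_{i,j}(Z_{ij}-\E Z_{ij})s_is_j'\Bigr|>\xi\pi nm\Bigr]\le2\exp(-\xi^2\pi nm/3).
\]
There are $2^{n+m}$ pairs of sign vectors, and $\pi nm/(n+m)\to\infty$. So the largest of these sums in absolute value is $o_p(\pi nm)$. By bilinearity, the same holds over all $s\in[-1,1]^n$ and $s'\in[-1,1]^m$. In particular $|\Omega|/(\pi nm)\to1$ in probability.

As the ratings are binary,
\[
O_{ij}(Y_{ij}-\hat r_{ij})^2=O_{ij}Y_{ij}(1-2\hat r_{ij})+O_{ij}\hat r_{ij}^2 ,
\]
and this has expectation $\pi[(r_{ij}-\hat r_{ij})^2+r_{ij}(1-r_{ij})]$. After multiplication by the indicator of $I\times J$, each of $1-2\hat r_{ij}$ and $\hat r_{ij}^2$ is a sum of at most $16$ products of a function of $i$ and a function of $j$. These functions are bounded in terms of $B$. Applying the bilinear estimate to each product proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deployed}]
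Take $\epsilon_0$ from Lemma~\ref{lem:locate}, and fix $\epsilon$ and $\delta$.

\textbf{Step 1: Constants.} A minimizer of $G_\epsilon$ has $z^2=\sigma_u^2X$, so it is realized by $\hat u=a+zu^\circ/\sigma_u^2$. Lemma~\ref{lem:profile} extends this to a minimizer $\bar\theta$ of $\cL$, and $\min\cL=C_\epsilon+\min G_\epsilon$. The coordinates of $\bar\theta$ depend only on the types of reviewers and notes. In particular, $|\bar\theta|_\infty$ does not depend on $n$ or $m$.

The conditions \eqref{eq:good} are open, and $G_\epsilon$ is continuous and coercive. So there is $\xi\in(0,\lambda_I\delta^3/2]$ such that \eqref{eq:good} holds at every point of $\mathcal D_\epsilon$ with $G_\epsilon\le\min G_\epsilon+\xi$. Choose $B\ge\max(3,|\bar\theta|_\infty)$ such that $1/(\lambda B^2)\le\min(\delta/2,\,\xi/100)$.

\textbf{Step 2: Truncation.} Let $\hat\theta$ be any global minimizer of $\widehat\cL$. Then $\Lambda(\hat\theta)\le\widehat\cL(0)\le1$, so $|\hat c|,\|\hat b\|,\|\hat q\|<3$. Let
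\[
I=\{i:|\hat b_i|,|\hat u_i|\le B\},\qquad J=\{j:|\hat q_j|,|\hat v_j|\le B\}.
\]
Since $\Lambda(\hat\theta)\le1$, we have $|I^c|/n+|J^c|/m\le1/(\lambda B^2)$. Form $\theta'=(\hat c,b',q',u',v')$ by setting to zero both parameters of each reviewer outside $I$ and of each note outside $J$. Then $|\theta'|_\infty\le B$ and $\Lambda(\theta')\le\Lambda(\hat\theta)$, and the predictions on $I\times J$ are unchanged.

In a row outside $I$, the new predictions are $\hat c+q'_j$. The average of $(r_{ij}-\hat c-q'_j)^2+r_{ij}(1-r_{ij})$ over that row is at most $(1+3+3)^2+1=50$. The same bound holds for a column outside $J$.

\textbf{Step 3: Comparison.} Let $V$ be the average of $r_{ij}(1-r_{ij})$. Apply Lemma~\ref{lem:cut} to $\theta'$ on $I\times J$, and to $\bar\theta$ on all pairs. Uniformly over the choice of $\hat\theta$,
\[
\cL(\theta')+V\le\widehat\cL(\hat\theta)+\frac{50}{\lambda B^2}+o_p(1)
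\le\widehat\cL(\bar\theta)+\frac\xi2+o_p(1)
=\min\cL+V+\frac\xi2+o_p(1).
\]
With probability tending to one, $\cL(\theta')\le\min\cL+\xi$. By \eqref{eq:growth}, the moments of $u'$ then satisfy \eqref{eq:good}, and $\|q'-q^\dagger\|^2\le\xi/\lambda_I\le\delta^3/2$. Markov's inequality shows that $|q'_j-q_j^\dagger|>\delta$ for at most $\delta m/2$ notes. Finally, $\hat q_j=q'_j$ on $J$, which omits at most $\delta m/2$ notes. Since $q^\dagger=\beta+\alpha(q+\gamma v)$, the theorem follows.
\end{proof}

\section{Running Example Details}
\label{app:example}

The constants in Lemma~\ref{lem:locate} are
\[
k(t)=\frac{0.6+3t}{23},\qquad \omega_1=\frac{340}{11109},\qquad N=\frac{0.845}{21},\qquad
T^2=0.005625-\frac{0.0192}{23}.
\]
The endpoint values, rounded to five decimals, are as follows.
\begin{center}
\begin{tabular}{lcccccc}
\toprule
& $t$ & $23\,k(t)$ & $23\,k(T^2/t)$ & $23\,P(t)$ & $k(t)/\omega_1$ & $N/P(t)$\\
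\midrule
$t=T$        & $0.06921$ & $0.80763$ & $0.80763$ & $0.80763$ & $1.14732$ & $1.14591$\\
$t=\sigma_v$ & $0.07500$ & $0.82500$ & $0.79161$ & $0.80813$ & $1.17199$ & $1.14520$\\
\bottomrule
\end{tabular}
\end{center}
For comparison, take equal camps and vanishing regularization with $\kappa=5$. Then $M_2=0.825<M=0.845$, and Theorem~\ref{thm:main} gives the anchors $\pm\sqrt{4/15}\approx\pm0.52$. The deployed regularization strength more than doubles this displacement.

\end{document}
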